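# Convergent algorithms for discrete-time optimal control problems and their best possible rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Nedeljković proved that the accumulation points of his first-order LQRE algorithm are stationary, and that they exist when the cost is coercive. We add a safeguard, a grid search called only when the iterates travel too far. The whole sequence then converges to one stationary control whenever the data are continuously differentiable and an optimal control exists. For analytic data the safeguard acts only finitely often.

We also determine the price of such a guarantee. Let there be $n$ states, $m$ inputs and at least $\lceil n/m\rceil+2$ stages, and let the data have locally Lipschitz derivatives of order $p-1\ge1$. Among methods whose iterates converge on all such problems, the best rate of decrease of the gradient after $T$ evaluations of the data is $T^{-p/(n+m)}$. The safeguarded algorithm attains this rate up to logarithms when $p\le n+m$. A second, non-monotone method attains it for every $p\ge2$.

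## 1. Introduction

This paper shows how the controls generated by an iterative method for a multi-stage decision problem can be made to settle at a single control, and what this guarantee must cost.

The LQRE algorithm of Nedeljković [11] solves a Riccati equation backwards and applies the resulting feedback to the nonlinear system. It is a first-order relative of differential dynamic programming (DDP) [9] and a forerunner of iterative LQR [10]. It lowers the cost at every iteration and solves linear-quadratic problems in one step. The convergence theorem in [11] states that, for continuously differentiable data, every accumulation point is stationary. Coercivity of the cost is assumed to ensure that such a point exists. The sequence itself is not shown to converge.

Roulet, Srinivasa, Fazel and Harchaoui [13] obtained rates of approach to stationarity for iterative LQR and DDP. They also proved convergence to minima under surjectivity and gradient domination assumptions. Xu and Shames [16] proved a limit point theorem for a constrained DDP method. For general descent methods, convergence of the whole sequence is known under inequalities of Łojasiewicz type, from the work of Absil, Mahony and Andrews [1] and of Attouch, Bolte and Svaiter [2]. Without such structure, descent trajectories and iterates can fail to converge [1, 3]. The complexity bounds of Vavasis [15], Carmon, Duchi, Hinder and Sidford [5], and Hollender and Zampetakis [8] concern finding one point with a small gradient. They do not require the points found for successive tolerances to converge.

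Our first result strengthens the conclusion of [11] and removes its coercivity hypothesis. If the data are continuously differentiable and an optimal control exists, a safeguarded LQRE algorithm converges from every starting control to a single stationary control. No convexity, isolation of stationary points or Łojasiewicz inequality is needed. The algorithm remains first-order and monotone, and it still solves linear-quadratic problems in one step.

The safeguard is expensive, and our second result shows that a loss of this order is unavoidable. Suppose the data have locally Lipschitz derivatives of order $p-1\ge1$ and there are at least $\lceil n/m\rceil+2$ stages. Then the best rate compatible with guaranteed convergence is $T^{-p/(n+m)}$, where $T$ counts evaluations of the data. The lower bound covers randomized and higher-order methods. In particular, the usual rate $T^{-1/2}$ can be combined with guaranteed convergence exactly when $2p\ge n+m$. We know of no earlier bound of this kind. The exponent is independent of the horizon, although the constants are not.

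Several tools are borrowed. Dynamic programming in a corridor goes back to Heidari, Chow, Kokotović and Meredith [7]. That a point of a compact set can be found in the limit, by following the leftmost surviving branch of a tree, is standard in computability theory; see [4]. Section 7 uses Ekeland's perturbation argument [6] on shrinking boxes, in the spirit of [8]. The lower bound combines the hidden bumps of global optimization [12], the hidden displacement of a zero [14], and a random chain that is revealed one link at a time, as in [5].

Sections 2 and 3 state the problem and the algorithm. Sections 4 and 5 analyse the descent steps and the safeguard. Convergence is proved in Section 6, the rates in Section 7, and their optimality in Section 8.

## 2. Definitions and assumptions

A control is a vector $u=(u_0,\dots,u_{N-1})\in\mathbb R^d$, where $u_k\in\mathbb R^m$ and $d=Nm$. Its states $x_k\in\mathbb R^n$ and its cost are given by

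$$x_0=\chi_0,\qquad x_{k+1}=f_k(x_k,u_k),\qquad J(u)=\sum_{k=0}^{N-1}L_k(x_k,u_k)+F(x_N). \tag{2.1}$$

We take $n,m\ge1$ and put $s=n+m$. The Euclidean norm is $|\cdot|$, and $\mathcal B(z,r)$ is an open ball. A control is *stationary* if $\nabla J(u)=0$.

Our standing assumptions are those of [11, Section 2]: the data $f_k,L_k,F$ are continuously differentiable, and $J$ attains its minimum $J^*$. For an integer $p\ge1$, let $\mathcal P_p$ be the class of such problems whose data have locally Lipschitz derivatives of order $p-1$. Thus $\mathcal P_1$ contains every problem satisfying the standing assumptions. The cost is *coercive* if $J(u)\to\infty$ as $|u|\to\infty$. This is hypothesis (H1) of [11], and we do not assume it.

An *evaluation* returns the data of one stage, with their first derivatives, at one point. A *method* makes evaluations one after another and nominates a control $u[T]$ after the $T$th. Its choices are measurable functions of the earlier answers and possibly of a random seed. An iterative algorithm nominates its current iterate, and a method that stops is regarded as repeating its last action. We measure progress by

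$$\sigma(T)=\min_{t\le T}|\nabla J(u[t])|.$$

A method is *convergent on* $\mathcal P_p$ if $u[T]$ converges with probability one for every problem in that class. The integers $n,m,N,p$ are fixed, and constants in $O(\cdot)$ may depend on the problem and on the initial choices of the method.

## 3. Statement of the algorithm

*The LQRE step.* Choose matrices $A_k,B_k,P_k$ and symmetric matrices $Q_k,D_k,Q_N$, all depending continuously on the nominal control $u$. Starting from $S_N=Q_N$, compute

$$\begin{gathered}V_k=D_k+B_k^\top S_{k+1}B_k,\qquad K_k=V_k^{-1}(P_k+B_k^\top S_{k+1}A_k),\\ S_k=Q_k+A_k^\top S_{k+1}A_k-K_k^\top V_kK_k.\end{gathered} \tag{3.1}$$

As in [11], the $V_k$ are to be positive definite. This holds if $D_k>0$, $Q_N\ge0$ and $Q_k\ge P_k^\top D_k^{-1}P_k$. With derivatives taken along the nominal trajectory and $\lambda_N=\nabla F(x_N)$, put

$$\begin{gathered}\gamma_k=\nabla_uL_k+(\partial_uf_k)^\top\lambda_{k+1},\qquad \lambda_k=\nabla_xL_k+(\partial_xf_k)^\top\lambda_{k+1}-K_k^\top\gamma_k,\\ \beta_k=V_k^{-1}\gamma_k,\qquad \Delta(u)=\sum_k\beta_k^\top V_k\beta_k.\end{gathered} \tag{3.2}$$

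For $v\in\mathbb R^d$, let $\Psi_u(v)$ be the control $\tilde u$ produced by the system (2.1) under the feedback

$$\tilde u_k=u_k+v_k-K_k(\tilde x_k-x_k). \tag{3.3}$$

The LQRE step is $u^+=\Psi_u(-\varepsilon\beta)$, where $\varepsilon$ is the first of $1,\frac12,\frac14,\dots$ for which

$$J(u^+)\le J(u)-\tfrac12\varepsilon\Delta(u). \tag{3.4}$$

*Dynamic programming in a corridor.* A *box* is a product of compact intervals of positive length. A *corridor* of radius $\rho$ is a family of boxes $X_k\subset\mathbb R^n$ $(k\le N)$ and $U_k\subset\mathbb R^m$ $(k<N)$ whose sides all have length $2\rho$.

Given a mesh $0<\eta\le\min\{1,\rho\}$, cut every side into $\lceil2\rho/\eta\rceil$ equal parts. On each cell of $X_k\times U_k$, interpolate $f_k$ and $L_k$ by polynomials of degree less than $p$ in each variable, using $p$ equally spaced nodes per variable. Treat $F$ on $X_N$ in the same way. This *table* requires $O((\rho/\eta)^s)$ evaluations and gives functions $\hat f_k,\hat L_k,\hat F$.

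Let $\hat x_0$ be a point of $X_0\cap\eta^p\mathbb Z^n$ nearest to $\chi_0$. Let $\hat x_{k+1}$ be a point of $X_{k+1}\cap\eta^p\mathbb Z^n$ nearest to $\hat f_k(\hat x_k,u_k)$. All ties are broken by fixed rules. Put

$$\hat J(u)=\sum_k\hat L_k(\hat x_k,u_k)+\hat F(\hat x_N).$$

Let $C\subset\prod U_k$ be a box with sides at least $\eta$, and let $\pi$ be a known sum of functions of the individual $u_k$. We write $\mathrm{DP}(C,\pi)$ for a minimizer of $\hat J+\pi$ over $C\cap\eta^p\mathbb Z^d$. Finite dynamic programming computes it without further evaluations.

*The $j$th search.* Form the table for the corridor of radius $j$ centred at the origin, with mesh

$$\eta_j=\min\{1,\;j2^{-j/s}\}.$$

Write $J_j(C)=J(\mathrm{DP}(C,0))$, and let $\underline J_j$ be the least value of $J_j([-R,R]^d)$ for $R=1,\dots,j$. Call $C$ *promising* if

$$J_j(C)\le\underline J_j+j\eta_j^p. \tag{3.5}$$

Start with the smallest promising cube among these $j$ cubes. Repeatedly bisect the first of the longest sides of the current box. Pass to the lower half if it is promising, and otherwise to the upper half if that is promising. End when neither half is promising or a half would have a side less than $\eta_j$. The result is $w^j=\mathrm{DP}(C,0)$, where $C$ is the last box.

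**Safeguarded LQRE algorithm**

STEP 1. Choose $p\ge1$, $\vartheta>0$ and a control $u$. Replace $u$ by $u^+$ and set $j=1$.

STEP 2. Set $i=0$ and $\ell=0$.

STEP 3. Stop if $\Delta(u)=0$. Otherwise compute $u^+$ and add $|u^+-u|$ to $\ell$. If $\ell>\vartheta/j^2$, discard $u^+$ and go to Step 5.

STEP 4. Replace $u$ by $u^+$ and increase $i$ by one. If $i<2^j$, go to Step 3. Otherwise increase $j$ by one and go to Step 2.

STEP 5. Compute $w^j$. If $J(w^j)<J(u)$, replace $u$ by $w^j$. Increase $j$ by one and go to Step 2.

The work done in Steps 2–5 with a given $j$ is called *cycle* $j$. It is *complete* if it ends in Step 4 and *interrupted* if it ends in Step 5.

REMARK 3.1. The recursion for $\beta$ is written differently in [11]. Both versions are determined by identity (4.1) below, which is the linear part of formula (4.6) there. We allow equality in (3.4). Apart from this, the algorithm is LQRE until a cycle is interrupted.

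REMARK 3.2. Suppose the problem is linear-quadratic and its own matrices are used in (3.1). Completing squares gives
$$J(\Psi_u(v))=J(u)+\gamma^\top v+\tfrac12\sum_k v_k^\top V_kv_k.$$
Then $\varepsilon=1$ satisfies (3.4) with equality, and Step 1 produces the optimal control.

REMARK 3.3. The $j$th search uses one table and $O(j)$ boxes. It therefore needs $O(2^j)$ evaluations and $O(j2^{pj})$ arithmetic operations. It is meant as a safeguard and is not a practical solver when $n+m$ is large.

## 4. Reduction of the cost

Let $\delta x$ solve the linearized system for a variation $\delta u$, with $\delta x_0=0$, and let $\delta L_k$ be the first variation of $L_k$. By (3.2),

$$\lambda_k^\top\delta x_k+\gamma_k^\top(\delta u_k+K_k\delta x_k)=\delta L_k+\lambda_{k+1}^\top\delta x_{k+1}.$$

Summation gives

$$\nabla J(u)^\top\delta u=\sum_k\beta_k^\top V_k(\delta u_k+K_k\delta x_k). \tag{4.1}$$

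The linear map $M:\delta u\mapsto(\delta u_k+K_k\delta x_k)_k$ is triangular with unit diagonal and is continuous in $u$. Identity (4.1) says that $\nabla J=M^\top\gamma$. Hence, on a compact set of controls,

$$|\beta|\asymp|\nabla J(u)|,\qquad \Delta(u)\asymp|\nabla J(u)|^2, \tag{4.2}$$

where $\asymp$ means that each side is at most a constant times the other. In particular, $\Delta(u)=0$ exactly at stationary controls, which is Theorem 1 of [11].

LEMMA 1. *The LQRE step is well defined. For each compact set $\mathcal K$ there are $c>0$ and a nondecreasing function $\Omega$, with $\Omega(t)\to0$ as $t\to0$, such that for $u\in\mathcal K$*

$$J(u)-J(u^+)\ge c\,|\nabla J(u)|\,|u^+-u|, \tag{4.3}$$

$$|\nabla J(u)|\le\Omega(|u^+-u|). \tag{4.4}$$

*For a problem in $\mathcal P_2$, the function $\Omega$ can be taken linear, and the number of trials in (3.4) is bounded on $\mathcal K$.*

PROOF. We may assume $\beta\ne0$. Since $\beta$ is bounded on $\mathcal K$, only vectors $v$ in a fixed closed ball occur. The map $\Psi_u(v)$ and its derivative in $v$ are jointly continuous, so $|\Psi_u(v)-u|=O(|v|)$. Solving (3.3) for $v$ gives the reverse estimate, because the states are locally Lipschitz in the control. Thus

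$$|\Psi_u(v)-u|\asymp|v|. \tag{4.5}$$

The derivative of $\Psi_u$ at $0$ is $M^{-1}$, so $\phi_u=J\circ\Psi_u$ has gradient $\gamma$ at $0$. On the ball, the gradients $\nabla\phi_u$ have a common nondecreasing modulus of continuity $\varpi$. It can be taken linear for a problem in $\mathcal P_2$. Therefore

$$\phi_u(-\varepsilon\beta)\le J(u)-\varepsilon\Delta(u)+\varepsilon|\beta|\,\varpi(\varepsilon|\beta|).$$

So (3.4) holds as soon as $\varpi(\varepsilon|\beta|)\le\Delta(u)/(2|\beta|)$, and the step is well defined. Inequality (4.3) follows from (3.4), (4.2) and (4.5).

If $\varepsilon=1$ is accepted, then $|\nabla J(u)|\asymp|u^+-u|$. Otherwise $2\varepsilon$ was rejected, and

$$\varpi(2\varepsilon|\beta|)>\Delta(u)/(2|\beta|)\asymp|\nabla J(u)|.$$

This proves (4.4) with $\Omega(t)=c'(t+\varpi(c't))$ for a suitable $c'$. When $\varpi$ is linear, the last display also bounds $\varepsilon$ away from zero. ∎

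LEMMA 2. *Suppose the iterates lie in $\mathcal K$. Let $\sigma_j$ be the least gradient norm at the iterates from which a step is computed in cycle $j$, and let $u$ be the first of them. Then*

$$\sigma_j\le\begin{cases}\Omega(\vartheta2^{-j})&\text{if the cycle is complete},\\[2pt] j^2\,(J(u)-J^*)/(c\vartheta)&\text{if it is interrupted}.\end{cases}$$

PROOF. In a complete cycle, one of the $2^j$ steps has length at most $\vartheta2^{-j}$, and (4.4) applies. In an interrupted cycle the steps, including the discarded one, have total length greater than $\vartheta/j^2$. Summing (4.3) over them gives $J(u)-J^*\ge c\sigma_j\vartheta/j^2$. ∎

## 5. Selection of an optimal control

In this section the problem belongs to $\mathcal P_p$.

LEMMA 3. *For every $R$ there is $c_R$, independent of the corridor and the mesh, with the following property. Suppose that $C\subset[-R,R]^d$, that the states of every control in $C$ lie in the corridor, and that $\pi$ has Lipschitz constant at most $R$. Then*

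$$(J+\pi)(\mathrm{DP}(C,\pi))\le\min_C(J+\pi)+c_R\eta^p.$$

PROOF. On cells lying in a fixed bounded set, the data differ by $O(\eta^p)$ from Taylor polynomials of degree $p-1$. Interpolation reproduces these polynomials, and its norm does not depend on the size of the cell. The interpolation error on such cells is therefore $O(\eta^p)$.

Let $u\in C$. We show by induction that $|\hat x_k-x_k|=O(\eta^p)$, with constants depending only on $R$ and the problem. Every point of $X_k$ is within $\sqrt n\,\eta^p$ of a lattice point of $X_k$, which settles $k=0$.

If the estimate holds for $k$, then $(\hat x_k,u_k)$ and its cell lie in a bounded set determined by $R$. Hence $\hat f_k(\hat x_k,u_k)=x_{k+1}+O(\eta^p)$. Since $x_{k+1}\in X_{k+1}$, rounding adds only $O(\eta^p)$, and the induction is complete.

It follows that $\hat J=J+O(\eta^p)$ on $C$. Finally, $J+\pi$ is Lipschitz on $[-R,R]^d$, and its minimizer over $C$ is within $\sqrt d\,\eta^p$ of a lattice point of $C$. ∎

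Approximate minimizers need not converge when the optimal control is not unique. The tolerance in (3.5) is larger than the error of the table, and this makes the choice between optimal controls eventually consistent.

LEMMA 4. *The controls $w^j$ converge to an optimal control $w^*$, and $J(w^j)\le J^*+2j\eta_j^p$ for all large $j$.*

PROOF. Fix a box $C$. For large $j$, Lemma 3 applies and gives

$$\min_CJ\le J_j(C)\le\min_CJ+O(\eta_j^p). \tag{5.1}$$

Taking a cube $[-R,R]^d$ that contains an optimal control, we obtain $J^*\le\underline J_j\le J^*+O(\eta_j^p)$. The last box of a search is promising, so the bound on $J(w^j)$ follows.

Moreover $j\eta_j^p\to0$, while $j$ eventually exceeds the constant in (5.1). Thus, for all large $j$, the fixed box $C$ is promising if and only if it contains an optimal control.

Let $C^0$ be the smallest cube $[-R,R]^d$, $R=1,2,\dots$, containing an optimal control. Bisect $C^i$ as in the search. Let $C^{i+1}$ be the lower half if it contains an optimal control, and the upper half otherwise. These boxes shrink to a point $w^*$, which is optimal because the optimal set is closed.

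For each $i$, only finitely many fixed boxes are tested in reaching $C^i$. Hence the $j$th search passes through $C^i$ for all large $j$, and then $w^j\in C^i$. Therefore $w^j\to w^*$. ∎

## 6. Proof of convergence

THEOREM 1. *Apply the safeguarded algorithm with parameter $p$ to a problem in $\mathcal P_p$. The choice $p=1$ requires only the standing assumptions. For every starting control and every $\vartheta>0$ the following hold.*

(a) *Every change of the control lowers the cost, and the whole sequence of iterates converges to a stationary control $u^\infty$.*

(b) *If Step 5 is executed infinitely often, then $u^\infty$ is globally optimal. Otherwise the iterates are eventually those of LQRE, and their path has finite length.*

(c) *Suppose that the problem also lies in $\mathcal P_2$ and that, for some $c_0>0$ and $0<\theta<1$,*

$$|\nabla J(u)|\ge c_0|J(u)-J(u^\infty)|^\theta\quad\text{near }u^\infty. \tag{6.1}$$

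*Then Step 5 is executed only finitely often.*

By Łojasiewicz's gradient inequality, (6.1) holds at every point of a real analytic function; see [1]. Part (c) therefore covers all problems with analytic data.

PROOF. The cost decreases by (3.4) and the test in Step 5. If the algorithm stops, its last control is stationary by (4.2). Assume that it does not stop.

The accepted LQRE steps of cycle $j$ have total length at most $\vartheta/j^2$. If Step 5 changes the control only finitely often, the path therefore has finite length and converges. Otherwise, consider a late iterate, and let $j$ be the latest cycle in which Step 5 has changed the control. The iterate is within

$$\sum_{i>j}\vartheta/i^2\le\vartheta/j$$

of $w^j$. These indices $j$ tend to infinity, so the iterates converge to $w^*$ by Lemma 4.

In both cases there is a limit $u^\infty$, and the iterates lie in a compact set. If infinitely many cycles are interrupted, then $J(u^\infty)\le J(w^j)$ for infinitely many $j$, so $J(u^\infty)=J^*$. If not, Lemma 2 gives $\sigma_j\to0$, and $\nabla J(u^\infty)=0$ by continuity. This proves (a) and (b).

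For (c), suppose that infinitely many cycles are interrupted, so that $J(u^\infty)=J^*$. Let $e_j$ be the value of $J-J^*$ at the end of cycle $j$, with $j$ large. For an interrupted cycle, $e_j\le2j\eta_j^p$. For a complete cycle, Lemma 2 and (6.1) give $e_j=O(2^{-j/\theta})$. Hence $e_j=O(2^{-\alpha j})$ for some $\alpha>0$.

Now use the length estimate of [1]. Consider a step of cycle $j+1$, accepted or discarded, and put $e=J(u)-J^*>0$ and $e^+=J(u^+)-J^*$. By concavity, (4.3) and (6.1),

$$e^{1-\theta}-(e^+)^{1-\theta}\ge(1-\theta)e^{-\theta}(e-e^+)\ge(1-\theta)\,cc_0\,|u^+-u|.$$

The steps of that cycle thus have total length $O(e_j^{1-\theta})$, which is less than $\vartheta/(j+1)^2$ for large $j$. So no late cycle is interrupted, a contradiction. ∎

## 7. Rates of convergence

THEOREM 2. *Let $p\ge2$. For every problem in $\mathcal P_p$, the safeguarded algorithm with parameter $p$ satisfies*

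$$\sigma(T)=O\big(T^{-\min\{1,\;p/(n+m)\}}(\log T)^{p+3}\big).$$

PROOF. We may assume that the algorithm does not stop. Its iterates are bounded by Theorem 1, and $\Omega$ is linear.

If cycle $j-1$ or cycle $j$ is complete, Lemma 2 gives an iterate with gradient $O(2^{-j})$. If both are interrupted and $j$ is large, cycle $j$ starts with $J-J^*\le2j\eta_{j-1}^p$, by Lemma 4. Lemma 2 then gives $\sigma_j=O(j^{p+3}2^{-pj/s})$.

By Lemma 1 and Remark 3.3, cycle $j$ uses $O(2^j)$ evaluations. So $T$ evaluations finish at least $\log_2T-O(1)$ cycles, and the bound follows. ∎

If we give up monotonicity and use grids throughout, both the logarithm and the restriction on the exponent disappear.

THEOREM 3. *For every $p\ge2$ there is a deterministic method such that, for each problem in $\mathcal P_p$, the controls $u[T]$ converge to an optimal control and*
$$|\nabla J(u[T])|=o(T^{-p/(n+m)}).$$

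PROOF. The method works in rounds $j=1,2,\dots$. In round $j$, compute $w^j$ and put $\delta=2^{-j/s}$ and $I=pj$. For each $l=1,\dots,j$, carry out the following refinement.

Set $v^0=w^j$, $\pi_0=0$ and $t_i=2^{-l-i}$. Let $C_i$ be the cube with centre $v^i$ and side $2t_i$. For $i=0,\dots,I-1$, form the table for the corridor of radius $lt_i$ centred on $v^i$ and its states, with mesh $\min\{t_i,\delta t_i^{3/4}\}$. Then put

$$v^{i+1}=\mathrm{DP}(C_i,\pi_i),\qquad \pi_{i+1}(u)=\pi_i(u)+\delta^pt_i^{1/4}\,\|u-v^{i+1}\|_1.$$

Call the result $v^{j,l}=v^I$. It satisfies $\|v^{j,l}-w^j\|_\infty\le2^{1-l}$. Choose the $l$ that minimizes

$$2^{-l}+\delta^{-p}|\nabla J(v^{j,l})|, \tag{7.1}$$

and nominate $v^{j,l}$ until the next round ends.

The table for $(l,i)$ uses $O(l^s(1+2^jt_i^{s/4}))$ evaluations. Summing over $i$ and $l$ shows that the round uses $O(2^j)$.

All the cubes $C_i$ lie in one bounded set, and the $\pi_i$ have a common Lipschitz constant. So there is $l_0$ such that, for $l\ge l_0$, Lemma 3 applies to every table with one constant $c_R$. Enlarge $l_0$ so that $c_R2^{-l_0/4}\le\frac12$. Fix $l\ge l_0$, and take $j\ge l$ so large that $w^*\in C_0$.

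We claim that each $C_i$ contains a global minimizer of $J+\pi_i$. This holds for $i=0$. If it holds for $i$, then Lemma 3 and $p\ge2$ give

$$(J+\pi_i)(v^{i+1})\le\min(J+\pi_i)+c_R\delta^pt_i^{3/2}.$$

The function $J+\pi_{i+1}$ is coercive, so it has a minimizer $u'$. Comparing its values at $u'$ and $v^{i+1}$ yields

$$\delta^pt_i^{1/4}\|u'-v^{i+1}\|_1\le c_R\delta^pt_i^{3/2}.$$

Thus $\|u'-v^{i+1}\|_1\le t_i/2=t_{i+1}$, which proves the claim.

At a minimizer of $J+\pi_I$, the norm of $\nabla J$ is at most the Lipschitz constant of $\pi_I$, which is $O(\delta^p2^{-l/4})$. One such minimizer lies in $C_I$, and $t_I\le2^{-l}\delta^p$. Since $\nabla J$ is locally Lipschitz,

$$|\nabla J(v^{j,l})|\le c'\delta^p2^{-l/4},$$

with $c'$ independent of $l$ and $j$.

As $l\ge l_0$ was arbitrary, the minimum of (7.1) tends to zero. The nominated controls therefore converge to $w^*$, and their gradients are $o(2^{-pj/s})$. Finally, $T$ evaluations finish at least $\log_2T-O(1)$ rounds. ∎

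## 8. Optimality of the rate

In this section an evaluation may return all derivatives up to order $p$. We build a problem in which a small gradient forces one control component to lie alternately above $1$ and below $-1$, unless the method finds a small hidden ball. The first lemma hides such a ball.

LEMMA 5. *Let $T\ge1$, $0<\kappa<1$ and $r=\frac18(\kappa/(4T))^{1/s}$. There are a random point $\zeta\in\mathcal B(0,\frac14)\subset\mathbb R^s$ and a random $C^\infty$ function $g$ on $\mathbb R^s$ with the following properties.*

(i) *For $|z|\ge\frac12$, $g$ is a nondecreasing function of $|z|$, equal to $1$ for $|z|\ge1$. For $|z-\zeta|\le r$, it is a nondecreasing function of $|z-\zeta|$, equal to $0$ for $|z-\zeta|\le r/2$.*

(ii) *The $C^p$ norm of $g$ has a nonrandom upper bound. On the set where $|z|\le\frac34$ and $|z-\zeta|\ge\frac34r$, the norm $|\nabla g|$ has a nonrandom positive lower bound.*

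(iii) *Let a deterministic procedure evaluate $g$ and its derivatives at $T$ adaptively chosen points, and then name $T$ further points. With probability at least $1-\kappa$, all $2T$ points are farther than $2r$ from $\zeta$.*

PROOF. Put $\zeta_0=0$. Take $\zeta_1,\dots,\zeta_{T+1}$ independent and uniform in $\mathcal B(0,\frac14)$, and let $\zeta=\zeta_{T+1}$. A nonrandom number $0<\rho\le r$ will be chosen below.

For each $l$, take a smooth cutoff equal to $1$ within distance $\rho/2$ of the segment $[\zeta_{l-1},\zeta_l]$ and to $0$ beyond distance $\rho$. Such a cutoff is obtained by mollifying an indicator function. Multiply it by $\zeta_{l-1}-\zeta_l$, and let $\Theta_l$ be the time-one map of this vector field. The diffeomorphism $\Theta_l$ translates $\mathcal B(\zeta_l,\rho/2)$ onto $\mathcal B(\zeta_{l-1},\rho/2)$.

Let $\Xi$ be a diffeomorphism, radial about $\zeta$ with a fixed profile, that is the identity outside $\mathcal B(\zeta,2r)$ and contracts $\mathcal B(\zeta,r)$ linearly onto $\mathcal B(\zeta,\rho/2)$. Put

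$$\Theta=\Theta_1\circ\dots\circ\Theta_{T+1}\circ\Xi.$$

Then $\Theta(z)=z$ for $|z|\ge\frac12$, and $\Theta(z)=\rho(z-\zeta)/(2r)$ for $|z-\zeta|\le r$. Each derivative of $\Theta$ and of $\Theta^{-1}$ has a nonrandom bound.

Define $g=\Gamma(|\Theta|)$, where $\Gamma$ is smooth, equals $0$ on $[0,\rho/4]$, equals $1$ on $[1,\infty)$, and has positive derivative in between. Property (i) follows. So does (ii), because the set named there is $\{3\rho/8\le|\Theta|\le3/4\}$.

For (iii), consider a modified experiment in which the $t$th evaluation is answered using $\Gamma(|\Theta_1\circ\dots\circ\Theta_t|)$. The $t$th evaluation point $q_t$ then depends only on $\zeta_1,\dots,\zeta_{t-1}$, and all $2T$ points are independent of $\zeta$. The probability that one of them is within $2r$ of $\zeta$ is at most $2T(8r)^s=\kappa/2$.

For $l>t$, the points $\zeta_{l-1}$, $\zeta_l$ and $q_t$ are independent. Suppose the segment $[\zeta_{l-1},\zeta_l]$ passes within $\rho$ of $q_t$. Then either $|\zeta_{l-1}-q_t|\le\sqrt\rho$, or $\zeta_l$ lies within $\sqrt\rho$ of the line through $\zeta_{l-1}$ and $q_t$. As $s\ge2$, this has probability $O(\sqrt\rho)$, with a constant depending only on $s$. Choose $\rho$ so that these probabilities sum to at most $\kappa/2$ over all pairs $l>t$.

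Outside the exceptional events, $\Theta_{t+1},\dots,\Theta_{T+1}$ and $\Xi$ are the identity near $q_t$, for each $t$. Every answer is then the true one, and the two experiments coincide. ∎

THEOREM 4. *Let $p\ge1$ and $N\ge\lceil n/m\rceil+2$. Let $\omega(T)>0$ satisfy*

$$\liminf_{T\to\infty}T^{p/(n+m)}\omega(T)=0.$$

*For every method, deterministic or randomized, there is a problem with $C^p$ data and coercive cost on which, with probability one, either $u[T]$ fails to converge or $\limsup\sigma(T)/\omega(T)=\infty$.*

PROOF. *Construction.* Nonrandom integers $T_0<T_1<\cdots$ will be chosen below. Take independent pairs $(\zeta^j,g_j)$ from Lemma 5 with $T=T_j$ and $\kappa=2^{-j-1}$, and let $\varrho_j\le\frac18$ be the corresponding value of $r$. Define

$$z_0=0,\quad r_0=1,\quad z_{j+1}=z_j+r_j\zeta^j,\quad r_{j+1}=\varrho_jr_j,\quad a_j=2^{-j}r_j^p.$$

The balls $\mathcal B_j=\mathcal B(z_j,r_j)$ satisfy $\mathcal B_{j+1}\subset\mathcal B(z_j,r_j/2)$ and shrink to a point $z^*$.

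Fix a smooth nondecreasing function $b$ that equals $0$ on $[0,\frac12]$, equals $1$ on $[1,\infty)$, and is convex on $[0,\frac34]$. Put

$$b_j(z)=a_j\,b(|z-z_j|/r_j),\qquad G_j(z)=\tau_j\,g_j((z-z_j)/r_j).$$

Here $\tau_j>0$ is nonrandom, is determined by $T_0,\dots,T_j$, and is so small that $\|G_j\|_{C^p}\le2^{-j}$. Since also $\|b_j\|_{C^p}=O(2^{-j})$, the functions

$$G(z)=(|z|-\tfrac12)_+^{p+1}+\sum_{j\ge0}\big(G_j(z)+3b_j(z)\big),\qquad h(z)=\sum_{j\ge0}(-1)^jb_j(z)$$

are of class $C^p$.

Let $k_0=\lceil n/m\rceil$ and $\chi_0=0$. During the first $k_0$ stages, let linear dynamics copy $n$ distinct control components into the $n$ state coordinates. Then $z=(x_{k_0},u_{k_0})$ consists of $s$ components of $u$. Let $y$ be the first component of $u_{k_0+1}$, and let $u'$ collect all remaining components.

At stage $k_0$, use the cost $G(z)$ and the dynamics $f_{k_0}=(h(z),0,\dots,0)$. At stage $k_0+1$, charge $x^1\arctan y+(|y|-1)_+^{p+1}$, where $x^1$ is the first state coordinate. Charge each component of $u'$ its square at its own stage. Let $F$ and all later $f_k$ vanish. Then

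$$J=G(z)+h(z)\arctan y+(|y|-1)_+^{p+1}+|u'|^2. \tag{8.1}$$

The data are $C^p$, and $J$ is coercive because $h$ is bounded.

*The gradient in $z$.* We have

$$\nabla_zJ=\nabla(|z|-\tfrac12)_+^{p+1}+\sum_j\nabla G_j+\sum_j\big(3+(-1)^j\arctan y\big)\nabla b_j, \tag{8.2}$$

and the coefficients in the last sum exceed $1$.

The terms in (8.2) never cancel. Outside $\mathcal B_0$ only the first is present, and at $z^*$ all vanish. On $\mathcal B_j\setminus\mathcal B_{j+1}$, only those coming from $G_{j-1}$, $b_j$ and $G_j$ can be nonzero, with the first term replacing $\nabla G_{j-1}$ when $j=0$. If $|z-z_j|\ge r_j/2$, all three are nonnegative multiples of $z-z_j$, by Lemma 5(i). Otherwise only $\nabla G_j$ remains.

Hence $|\nabla_zJ|$ is at least the norm of each term. Apply Lemma 5(ii) to $G_0,\dots,G_{j-1}$, and use the first term for $|z|\ge\frac34$. This gives

$$|\nabla_zJ|\ge\mu_j\quad\text{outside }\mathcal B(z_j,\tfrac34r_j), \tag{8.3}$$

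where $\mu_j>0$ is nonrandom and is determined by $T_0,\dots,T_{j-1}$.

Once those integers are fixed, $a_{j+1}$ is a fixed positive multiple of $T_j^{-p/s}$. By the hypothesis on $\omega$, we can therefore choose $T_j$ so that

$$a_{j+1}\le\mu_j,\qquad a_{j+1}\ge j\,\omega(T_j). \tag{8.4}$$

*A small gradient determines the sign of $y$.* We claim that

$$z\notin\mathcal B_{j+1}\ \text{ and }\ |\nabla J|<a_{j+1}/10\quad\Longrightarrow\quad(-1)^jy>1. \tag{8.5}$$

By (8.3) and (8.4), such a $z$ lies in $\mathcal B(z_j,\frac34r_j)$. So $b_i(z)=0$ for $i<j$, and $b_i(z)=a_i$ for $i>j$. Convexity of $b$ gives

$$b_j(z)\le|z-z_j|\,|\nabla b_j(z)|<a_{j+1}/10.$$

Since $a_{i+1}\le a_i/16$ for all $i$, it follows that

$$(-1)^{j+1}h(z)\ge a_{j+1}-a_{j+2}-b_j(z)\ge a_{j+1}/2.$$

Put $y'=(-1)^{j+1}y$. By (8.1), the number $(-1)^{j+1}\partial J/\partial y$ is at least $a_{j+1}/10$ if $-1\le y'\le2$, and at least $p+1$ if $y'>2$. Both cases contradict the bound on $|\nabla J|$. Thus $y'<-1$, which is (8.5).

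*The method misses the small balls.* Fix the seed and the random pairs of index less than $j$. Outside $\mathcal B_{j+1}$, all terms of $G$ and $h$ with index greater than $j$ are nonrandom constants. Simulate the first $T_j$ evaluations and nominations with those terms replaced by these constants.

After rescaling, the simulation is a procedure of the kind in Lemma 5(iii) for $g_j$. With probability at least $1-2^{-j-1}$, its evaluation points at stage $k_0$ and the $z$-components of its nominations are all farther than $2r_{j+1}$ from $z_{j+1}$. In that event the simulation agrees with the true run, and

$$z[t]\notin\mathcal B_{j+1}\qquad\text{for all }t\le T_j. \tag{8.6}$$

By the Borel–Cantelli lemma, (8.6) holds almost surely for all large $j$. By Fubini's theorem, we can fix one problem for which this is true for almost every seed.

*Conclusion.* Take such a seed, and suppose that $u[t]$ converges. Then there are $t_0$ and a parity of $j$ for which $(-1)^jy[t]\le1$ whenever $t\ge t_0$. For large $j$ of this parity, (8.5) and (8.6) give

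$$|\nabla J(u[t])|\ge a_{j+1}/10\qquad(t_0\le t\le T_j).$$

The finitely many earlier controls have nonzero gradients, by (8.6) and (8.3). They therefore obey the same bound once $j$ is large. By (8.4), $\sigma(T_j)\ge j\,\omega(T_j)/10$ for infinitely many $j$. ∎

Theorems 3 and 4 together determine all attainable rates.

COROLLARY. *Let $p\ge2$, $N\ge\lceil n/m\rceil+2$ and $\omega(T)>0$. A method that is convergent on $\mathcal P_p$ and almost surely satisfies $\sigma(T)=O(\omega(T))$ on each problem in $\mathcal P_p$ exists if and only if*

$$\liminf_{T\to\infty}T^{p/(n+m)}\omega(T)>0.$$

*In particular, the rate $T^{-1/2}$ is compatible with guaranteed convergence if and only if $2p\ge n+m$.*

REMARK 8.1. Some change to the algorithm of [11] is necessary for Theorem 1. Suppose its matrices are computed from the evaluations, for example as Jacobians and identity weights. On coercive problems in $\mathcal P_2$, Lemma 1 gives $J(u)-J(u^+)\ge c'|\nabla J(u)|^2$ along the iterates, and hence $\sigma(T)=O(T^{-1/2})$. If $n+m>2p\ge4$ and $N\ge\lceil n/m\rceil+2$, Theorem 4 then supplies a coercive $C^p$ problem on which the iterates do not converge. The same holds for every other method with this rate.
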